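# A WIENER TEST FOR THE CONSISTENCY OF THE MAXIMUM LIKELIHOOD ESTIMATOR IN FRACTIONAL STOCHASTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator (MLE) of $\theta$ in the equation $dX=\theta b(X)\,dt+dB$, where $B$ is a fractional Brownian motion in $\mathbb R^d$ with Hurst parameter $H$. We assume only that solutions do not explode and that $b$ is locally bounded (locally Hölder of order above $1-1/(2H)$ if $H>1/2$). For transient noise, $Hd>1$, with $H>1/4$, we prove that the MLE is strongly consistent if and only if a Wiener-type series of capacities of $b$ diverges. If the series converges, no estimator is consistent at two parameter values. For $Hd\le1$ and any $H$, the condition is that $b$ is not almost everywhere zero. This settles the question for every $H$ in dimensions up to four, and it contains the scalar consistency theorems of Tudor and Viens.

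**1. Introduction.** Fractional Brownian motion (fBm) is a standard way of putting memory into a diffusion model. The first statistical question about such a model is whether one long trajectory determines its drift.

For Brownian noise this question is well understood. In the scalar case, Mishura [15] showed under mild regularity assumptions that the MLE of a linear drift parameter is always strongly consistent. From dimension three on this is false, because the path may leave for good the region where the drift acts. Consistency then depends on the divergence of $\int_0^\infty|b(B_t)|^2dt$, which is a problem of classical potential theory (see [4, 7]).

For fractional noise much less is known; [3] is a recent survey. Kleptsyna and Le Breton [11] treated the linear drift. Tudor and Viens [18] proved strong consistency for scalar nonlinear drifts with bounded derivative, under a small-ball hypothesis, their condition (C). They verified (C) for certain drifts of linear growth. In [13] the divergence of the observed information is taken as a hypothesis. Local asymptotic normality [6, 14] and consistency of a least squares estimator [8] have been obtained for dissipative drifts, by means of ergodicity.

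Our aim is to replace condition (C) by a necessary and sufficient condition on the drift, for multidimensional as well as scalar equations. The model is

$$(1)\qquad X_t=\theta\int_0^t b(X_s)\,ds+B_t,\qquad t\ge0,$$

where $B$ is a fBm in $\mathbb R^d$ with known $H\in(0,1)$, $b:\mathbb R^d\to\mathbb R^d$, and $\theta$ is real. For $Hd>1$ we define the capacity of a compactly supported vector field $g$ by

$$(2)\qquad \mathcal C(g)=\inf_{v\in C_c^\infty(\mathbb R^d)}\Big\{[v]_{1/(2H)}^2+[(1-v)g]_{1-1/(2H)}^2\Big\},$$

where $[\,\cdot\,]_\tau$ is the homogeneous $L^2$-Sobolev norm of order $\tau$. The function $v$ discards a part of the field that the noise is unlikely to visit. The second term measures the information carried by the rest.

Under the local regularity and nonexplosion Hypothesis of Section 3, we obtain the following.

- If $Hd>1$ and $H>1/4$, the MLE is strongly consistent at every $\theta$ if and only if
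$$(\mathrm W)\qquad \sum_{n\ge0}2^{-n(d-1/H)}\,\mathcal C(\chi_nb)=\infty,$$
where $(\chi_n)$ is a smooth partition of unity into the shells $|x|\approx2^n$. If (W) fails, no estimator is consistent at two values of $\theta$. This is our main result (Theorem 1).
- If $Hd\le1$, the same holds for every $H$, with (W) replaced by the condition that $b$ is not a.e. zero (Theorem 2). For $d=1$ this contains Theorems 2 and 3 of [18].
- In the range of Theorem 1, (W) becomes explicit for central forces and for sparse fields (Corollaries 1 and 2). For example, the radial profile $r^{-\gamma}\cos(r^q)$ gives consistency exactly when $\gamma\le\frac1H-1+q(1-\frac1{2H})$.

The only pairs $(H,d)$ for which we obtain no analytic criterion are those with $H\le1/4$ and $Hd>1$, which forces $d\ge5$. We do not consider discrete observations.

For $H=1/2$, (2) is a capacity of the type introduced by Dal Maso and Mosco [7], and (W) is a version at infinity of their Wiener criterion. We claim no novelty in that case. For $H\ne1/2$ there is no Markov property, and the information is a nonlocal quadratic functional of the path. We bound it from below by duality. We bound it from above by showing that, off a set of small capacity, $1/(1-v(B_t))$ is a Sobolev multiplier in time. This requires an upper bound for hitting probabilities by capacity, whereas the usual bounds for fBm involve Hausdorff measure [19]. We prove the weighted form that we need.

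Section 2 collects facts on fBm and Sobolev norms, and Section 3 constructs the MLE. The two theorems are proved in Section 4. Section 5 treats examples. Two technical lemmas are proved in the Appendix.

**2. Preliminaries on fBm and Sobolev norms.** We write

$$\alpha=\frac1{2H},\qquad \sigma=H-\frac12,\qquad \delta=d-\frac1H,\qquad \lambda=2^{1/H},\qquad \Delta=[0,\lambda-1].$$

The letters $c,C$ denote positive constants that may change from line to line. On $\mathbb R$ or $\mathbb R^d$, with $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, let

$$[g]_\tau^2=\int|\hat g(\xi)|^2|\xi|^{2\tau}d\xi,\qquad \|g\|_\tau^2=\int|\hat g(\xi)|^2\langle\xi\rangle^{2\tau}d\xi .$$

The space with norm $\|\cdot\|_\tau$ is $\mathcal H^\tau$. We use these standard facts (see [1, 17]).

(S1) On $\mathbb R$, for $|\tau|<1/2$, multiplication by the indicator of an interval is bounded for $[\,\cdot\,]_\tau$, uniformly in the interval. For $0<\tau<1/2$,
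$$\|h\|^2_{L^{2/(1-2\tau)}(\Delta)}\le C[h1_\Delta]_\tau^2\asymp\int_\Delta|h|^2+\iint_{\Delta^2}\frac{|h(t)-h(u)|^2}{|t-u|^{1+2\tau}}\,dt\,du .$$

(S2) On $\mathbb R^d$, multiplication by a $C_c^\infty$ function is bounded for every $\|\cdot\|_\tau$, and for $[\,\cdot\,]_\tau$ if $|\tau|<d/2$. For $|\tau|<d/2$ the two norms are equivalent on functions supported in a ball of radius $R\ge1$, with constants polynomial in $R$.

(S3) For $0<\tau<1$, a compactly supported function that is Hölder of order above $\tau$ is a multiplier of $\mathcal H^\tau$. On $\mathbb R$, since $\alpha>1/2$, we have $\|\phi h\|_\tau\le C\|\phi\|_\alpha\|h\|_\tau$ for $|\tau|\le\alpha$.

The coordinates of $B$ are independent scalar fBms. We have $B_t=\int_0^tK(t,s)\,dW_s$, where $W$ is a Brownian motion that spans the same Gaussian space as $B$ on each $[0,T]$. For a step function $\phi$, each coordinate of $\int\phi\,dB$ has variance $c_H[\phi]_{-\sigma}^2$.

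We also use the Mandelbrot–Van Ness representation, with a two-sided Brownian motion $W'$ whose increments generate a filtration $(\mathcal G_t)$. It shows that for $u>0$

$$(3)\qquad \text{given }\mathcal G_t,\quad B_{t+u}\sim N\big(B_t+\Pi(t,u),\,\kappa u^{2H}\mathrm{Id}\big),$$

where $\kappa>0$ and

$$\Pi(t,u)=c\int_{-\infty}^t\big[(t+u-r)^\sigma-(t-r)^\sigma\big]\,dW'_r .$$

By Kolmogorov's criterion, $\Pi$ has a continuous version.

It is convenient to start the noise from Lebesgue measure. Put $\omega_t=y+B_t$ and $\mu=dy\otimes\mathbf P$. For a nonnegative $\rho\in L^2(\mathbf P)$, put $\mu_\rho=\rho\,\mu$.

LEMMA 1. *For each $k\ge1$ there is a Gaussian vector $m_k$, with $\mathbf E|m_k|^2\le dk^{2H}$, such that for every functional $\Phi\ge0$*
$$\mathbf E\,\Phi(B_{k+\cdot})=\int\Phi(\omega)\,p_k\,d\mu,\qquad p_k=Ck^{-Hd}\exp\big(-c|y-m_k|^2/k^{2H}\big).$$

PROOF. The process $B_{k+\cdot}-B_k$ is a fBm. Given this process, $B_k$ is Gaussian, and $m_k$ is its conditional mean, viewed as a functional of that fBm. By scaling, the conditional covariance is a constant multiple of $k^{2H}\mathrm{Id}$. The constant is positive by (3) applied to the time-reversed process. □

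LEMMA 2. *Let $g\in L^2(\mathbb R^d)$ be bounded and let $-1/2<\tau<\min(H,1/2)$. Then*
$$\int[g(\omega)1_\Delta]_\tau^2\,d\mu_\rho\le C\|\rho\|_{L^2}\|g\|_{\tau/H}^2,\qquad \int\Big|\int_\Delta g(\omega_t)\,dt\Big|^2d\mu_\rho\le C\|\rho\|_{L^2}\|g\|_{-\alpha}^2 .$$

PROOF. We begin with an estimate of Kahane's type [10]: for every interval $J$,

$$(4)\qquad \Big(\mathbf E\Big|\int_Je^{i\xi\cdot B_t}dt\Big|^4\Big)^{1/2}\le C|J|\min(|J|,|\xi|^{-1/H}).$$

Expand the fourth power and order the times as $u_1<\dots<u_4$. The integrand is $\exp(-\frac12|\xi|^2\mathrm{Var}\sum\pm B^1_{u_i})$, where the signs add up to zero. By (3), the variance is at least $\kappa(u_4-u_3)^{2H}$. By time reversal, it is also at least $\kappa(u_2-u_1)^{2H}$. Bounding it below by the average of the two and integrating gives (4).

Plancherel's theorem in $y$, the Cauchy–Schwarz inequality and (4) give the second assertion. In the same way, the first reduces to

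$$\big\|\,[e^{i\xi\cdot B}1_\Delta]^2_\tau\,\big\|_{L^2(\mathbf P)}\le C\langle\xi\rangle^{2\tau/H}.$$

This is trivial for $\tau=0$. For $\tau>0$, (S1) and Minkowski's inequality bound the left side by $C+C\int_0^\infty\min(1,|\xi|^2r^{2H})r^{-1-2\tau}dr$, which suffices because $\tau<H$. For $\tau<0$, Plancherel's theorem gives

$$[h]_\tau^2=c\int_0^\infty\!\int_{\mathbb R}\Big|\int_t^{t+r}h\Big|^2dt\;r^{-3-2\tau}dr .$$

By (4), the left side is then at most $C\int_0^\infty\min(r,\langle\xi\rangle^{-1/H})r^{-2-2\tau}dr=C\langle\xi\rangle^{2\tau/H}$. □

**3. The maximum likelihood estimator.** The following assumption is in force from now on.

HYPOTHESIS. The field $b$ is Borel and locally bounded. If $H>1/2$, it is locally Hölder of some order above $1-1/(2H)$. We call such a field *admissible*. The parameter set $\Theta\subset\mathbb R$ has at least two points, and for each $\theta\in\Theta$ equation (1) has a weak solution on $[0,\infty)$.

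If $b$ is Lipschitz, or locally Lipschitz and bounded, we may take $\Theta=\mathbb R$.

Let $P_\theta$ be the law of the solution, so that $P_0$ is the law of fBm. As in [16, 18], define $Q$ by
$$\int_0^tK(t,s)Q_s\,ds=\int_0^tb(X_s)\,ds.$$
Explicitly, $Q_t=c\,t^{\sigma}D_{0+}^{\sigma}(s^{-\sigma}b(X_s))(t)$, where $D_{0+}^\sigma$ is a fractional integral if $\sigma<0$. The function $s\mapsto b(X_s)$ is locally bounded, and it is locally Hölder of order above $\sigma$ when $\sigma>0$. Hence $Q$ is a nonanticipative functional of $X$ that is locally square integrable, under both $P_\theta$ and $P_0$. Put

$$I_T=\int_0^T|Q_t|^2dt,\qquad M_T=\int_0^TQ_t\cdot dW_t,\qquad Z_t=W_t+\theta\int_0^tQ_s\,ds .$$

PROPOSITION 1. *On $[0,T]$ the laws $P_\theta$ and $P_0$ are equivalent, with density*
$$V_T=\exp\Big(\theta\int_0^TQ\cdot dZ-\frac{\theta^2}2I_T\Big)=\exp\Big(\theta M_T+\frac{\theta^2}2I_T\Big).$$
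*On $\{I_T>0\}$ the MLE is*
$$(5)\qquad \theta_T=\frac{\int_0^TQ\cdot dZ}{I_T}=\theta+\frac{M_T}{I_T}.$$

PROOF. Let $\zeta=T\wedge\inf\{t:I_t\ge h\}$. Change the measure by the density $\exp(-\theta M_\zeta-\theta^2I_\zeta/2)$. By Girsanov's theorem,
$$\tilde X_t=\int_0^tK(t,s)\,(dW_s+\theta Q_s1_{s\le\zeta}\,ds)$$
is then a fBm. It equals $X$ on $[0,\zeta]$, so $\{I_T(X)<h\}=\{I_T(\tilde X)<h\}$. Therefore
$$\mathbf E[V_T^{-1}1_{I_T<h}]=P_0(I_T<h)\to1\qquad(h\to\infty).$$

Thus $V_T^{-1}\mathbf P$ is a probability. Under it, $Z$ is a Brownian motion and $X=\int K\,dZ$ is a fBm on $[0,T]$. In particular, $Z$ is recovered from $X$ by inverting the Volterra representation, and $V_T$ is a functional of $X$. Maximizing over $\theta\in\mathbb R$ gives (5). □

**4. Asymptotic behavior of the maximum likelihood estimator.** We first reduce consistency to the divergence of a series of Gaussian expectations. Let

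$$D_n=[\lambda^n,\lambda^{n+1}],\qquad J_n=[b(B)1_{D_n}]_\sigma^2,\qquad e_n=\mathbf E[1\wedge J_n].$$

By self-similarity,

$$(6)\qquad J_n\overset{\mathcal D}=[b_n(B)1_{D_0}]_\sigma^2,\qquad b_n(x)=2^{n(1/H-1)}b(2^nx).$$

PROPOSITION 2. *Let $H\in(0,1)$ and $d\ge1$.*

(i) *If $\sum e_n=\infty$, then $\theta_T\to\theta$ almost surely, for every $\theta\in\Theta$.*

(ii) *If $\sum e_n<\infty$, then $P_0(I_\infty<\infty)=1$, and no estimator is consistent in probability at two distinct points of $\Theta$.*

PROOF. *Step* 1: *the information is a Sobolev norm.* Write $f=b(B)$. It is enough to argue for one coordinate of $f$. For $\phi=\sum c_i1_{[0,t_i]}$ with $t_i\le T$, we have
$$\int\phi f=\int_0^T\sum_i c_iK(t_i,s)\,Q_s\,ds .$$
The functions $\sum c_iK(t_i,\cdot)$ are dense in $L^2[0,T]$ and have squared norm $c_H[\phi]^2_{-\sigma}$. Hence $I_T=\sup_\phi(\int\phi f)^2/(c_H[\phi]_{-\sigma}^2)$. By (S1) and duality,

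$$(7)\qquad I_T\asymp[f1_{[0,T]}]_\sigma^2,$$

with constants that depend only on $H$.

*Step* 2: *splitting into blocks.* We shall use the following remark twice. If two linear functionals on $C^2(D_0)$ have norm at most one, their tensor product applied to a smooth kernel $k$ is at most $C\|k\|_{C^4(D_0^2)}$.

Let $|\tau|<1/2$, and let $h,h'$ be supported in $D_n$ and $D_m$, where $R=\lambda^{m-n}\ge\lambda^2$. Their inner product for $[\,\cdot\,]_\tau$ is a constant multiple of $\iint h(t)h'(u)|t-u|^{-1-2\tau}dt\,du$. Rescale both functions to $D_0$, preserving their norms. The kernel becomes $R^{\tau+1/2}(Ru-t)^{-1-2\tau}$, whose $C^4$ norm is $O(R^{-\tau-1/2})$. Moreover, $|\int h\psi|\le C[h]_\tau\|\psi\|_{C^2}$ for $h$ supported in $D_0$. The inner product is therefore at most $CR^{-\tau-1/2}[h]_\tau[h']_\tau$. It follows that, for finite sums with $h_n$ supported in $D_n$,

$$(8)\qquad \Big[\sum h_n\Big]_\tau^2\le C\sum[h_n]_\tau^2 .$$

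With $\tau=\sigma$, (8) gives $[f1_{[1,\lambda^N]}]_\sigma^2\le C\sum_{n<N}J_n$. For the converse, use (S1) to choose $\phi_n$ supported in $D_n$ with $\int\phi_nf=J_n$ and $[\phi_n]^2_{-\sigma}\le CJ_n$. Testing $f$ against $\sum\phi_n$ and using (8) with $\tau=-\sigma$ gives $\sum_{n<N}J_n\le C[f1_{[1,\lambda^N]}]_\sigma^2$. Since $I_1<\infty$, (7) shows that $I_\infty<\infty$ if and only if $\sum(1\wedge J_n)<\infty$.

*Step* 3: *a Borel–Cantelli argument.* Let $t_i\in D_0$ and $\psi\in C^2(D_0)$. Extend $\psi$ with compact support in $(0,\infty)$, and pair $\psi'$ with $\sum c_i1_{[0,t_i]}$. This gives
$$\Big|\sum c_i\psi(t_i)\Big|\le C\|\psi\|_{C^2}\Big\|\sum c_iB^1_{t_i}\Big\|_{L^2}.$$
For $R\ge\lambda^2$, the kernel
$$R^{-H}\mathbf E[B^1_tB^1_{Ru}]=\tfrac12R^{-H}\big(t^{2H}+(Ru)^{2H}-(Ru-t)^{2H}\big)$$
has $C^4(D_0^2)$ norm $O(R^{-H}+R^{H-1})$. By the remark in Step 2, the linear spans of $B|_{D_n}$ and $B|_{D_m}$ have maximal correlation at most $Ce^{-c|n-m|}$.

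For jointly Gaussian families, the maximal correlation of the generated $\sigma$-fields equals that of the linear spans [12]. Hence
$$\mathrm{Var}\sum_{n\le N}(1\wedge J_n)\le C\sum_{n\le N}e_n .$$
By Chebyshev's inequality and monotonicity, $\sum e_n=\infty$ implies $P_0(I_\infty=\infty)=1$. Clearly $\sum e_n<\infty$ implies $P_0(I_\infty<\infty)=1$.

*Step* 4: *passing to $P_\theta$.* In case (i), for every $L>0$,
$$P_\theta\big(I_\infty\le L,\ \sup_tV_t\le L\big)\le L\,P_0(I_T\le L)\to0\qquad(T\to\infty).$$
On $\{I_\infty<\infty\}$ the local martingale $M$ converges, so $\sup_tV_t<\infty$. Hence $P_\theta(I_\infty=\infty)=1$. The strong law for continuous local martingales gives $M_T/I_T\to0$.

In case (ii), $V_T$ has a positive limit $P_0$-a.s., so $\inf_TV_T>0$. If $\hat\theta_T$ is consistent at $\theta$, then $E_0[V_T1_{|\hat\theta_T-\theta|>\varepsilon}]\to0$ for every $\varepsilon>0$. Thus $\hat\theta_T\to\theta$ in $P_0$-probability, and this can happen for only one $\theta$. □

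REMARK 1. In [18] the reduction to $\theta=0$ is made by appealing to equivalence of laws. On the infinite horizon, however, the laws are mutually singular whenever the MLE is consistent. Step 4, which follows the idea of Kabanov, Liptser and Shiryaev [9], justifies the reduction.

4.1. *The case $Hd>1$.* Fix a smooth radial function $\chi_0$ equal to $1$ for $|x|\le5/4$ and to $0$ for $|x|\ge3/2$. Put $\chi(x)=\chi_0(x)-\chi_0(2x)$ and $\chi_n=\chi(2^{-n}\cdot)$ for $n\ge1$. Then $\sum_{n\ge0}\chi_n=1$.

THEOREM 1. *Assume that $Hd>1$ and $H>1/4$. If* (W) *holds, then $\theta_T\to\theta$ almost surely, for every $\theta\in\Theta$. If* (W) *fails, no estimator is consistent in probability at two distinct points of $\Theta$.*

We first record some properties of the capacity. It is translation invariant, and a change of variables gives

$$(9)\qquad \mathcal C\big(r^{1/H-1}g(r\,\cdot)\big)=r^{-\delta}\mathcal C(g).$$

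Let $c_n$ be the $n$th term of (W). By (9), $c_n=\mathcal C(\chi b_n)$ for $n\ge1$.

Define $\mathcal C_1$ as in (2), but with the norms $\|\cdot\|_\alpha$ and $\|\cdot\|_{1-\alpha}$. Both $\alpha$ and $|1-\alpha|$ are less than $d/2$. We may multiply $v$ by a cutoff equal to one on the support of $g$. Hence (S2) gives, for $g$ supported in a ball of radius $R\ge1$,

$$(10)\qquad C^{-1}R^{-C}\,\mathcal C(g)\le\mathcal C_1(g)\le CR^C\,\mathcal C(g).$$

LEMMA 3. *If $g$ is admissible with compact support, then*
$$\mathcal C_1(g)=\sup\Big\{\frac{(\int g\cdot z)^2}{\|z\|_{\alpha-1}^2+\|g\cdot z\|_{-\alpha}^2}:\ 0\ne z\in C_c^\infty(\mathbb R^d;\mathbb R^d)\Big\}.$$

PROOF. Write $\int g\cdot z=\int(1-v)g\cdot z+\int v\,(g\cdot z)$. The Cauchy–Schwarz inequality shows that the supremum is at most $\mathcal C_1(g)$.

The map $v\mapsto vg$ is bounded from $\mathcal H^\alpha$ to $\mathcal H^{1-\alpha}$. For $H\le1/2$ it factors through $L^2$, and for $H>1/2$ we use (S3). So the infimum is attained at some $v_0\in\mathcal H^\alpha$. Let $z_0\in\mathcal H^{\alpha-1}$ have Fourier transform $\langle\xi\rangle^{2-2\alpha}\widehat{(1-v_0)g}$. The Euler equation reads $\widehat{g\cdot z_0}=\langle\xi\rangle^{2\alpha}\hat v_0$. Therefore
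$$\int g\cdot z_0=\|z_0\|_{\alpha-1}^2+\|g\cdot z_0\|^2_{-\alpha}=\mathcal C_1(g).$$
The adjoint map $z\mapsto g\cdot z$ is bounded from $\mathcal H^{\alpha-1}$ to $\mathcal H^{-\alpha}$, so we may approximate $z_0$ by test fields. □

PROPOSITION 3. *Under the assumptions of Theorem* 1, *$c_n\le Ce_n$ for $n\ge1$.*

PROOF. Let $\pi(x)$ be the integral over $t\in D_0$ of the density of $B_t$ at $x$. It is smooth and positive. Given a test field $z$, put
$$z'=\chi z/\pi,\qquad U=\int_{D_0}(b_n\cdot z')(B_t)\,dt,\qquad J=[b_n(B)1_{D_0}]_\sigma^2,\qquad J'=[z'(B)1_{D_0}]_{-\sigma}^2 .$$
Then $\mathbf EU=\int\chi b_n\cdot z$ and $U^2\le JJ'$. Splitting according to whether $J\le1$, we get
$$|\mathbf EU|\le\mathbf E[J1_{J\le1}]^{1/2}(\mathbf EJ')^{1/2}+\mathbf P(J>1)^{1/2}(\mathbf EU^2)^{1/2}\le e_n^{1/2}(\mathbf EJ'+\mathbf EU^2)^{1/2}.$$

Since $H>1/4$, we have $-\sigma<H$. The density $p_1$ is bounded, so Lemmas 1 and 2 and (S2) give
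$$\mathbf EJ'\le C\|z\|_{\alpha-1}^2,\qquad \mathbf EU^2\le C\|\chi b_n\cdot z\|_{-\alpha}^2 .$$
By Lemma 3, $\mathcal C_1(\chi b_n)\le Ce_n$, and (10) completes the proof. □

The opposite bound needs two lemmas, which are proved in the Appendix. Let $G_\tau$ be the Bessel kernel, that is, the kernel of the Fourier multiplier $\langle\xi\rangle^{-\tau}$. The Bessel capacity of a set $E$ is
$$\mathrm{cap}(E)=\inf\{\|f\|^2_{L^2}:f\ge0,\ G_\alpha*f\ge1\text{ on }E\}.$$

LEMMA 4. *If $Hd>1$ and $E$ is open, then*
$$\mu_\rho(\omega_t\in E\text{ for some }t\in\Delta)\le C\|\rho\|_{L^2}\,\mathrm{cap}(E).$$

LEMMA 5. *Let $p>2$ and $|\tau|<1/p$. Suppose that $F:\Delta\to[-2,2]$ satisfies*
$$\iint_{\Delta^2}|F(t)-F(u)|^p|t-u|^{-2}\,dt\,du\le4^p .$$
*Then $[Fh1_\Delta]_\tau\le C[h1_\Delta]_\tau$ for every bounded $h$, with $C$ independent of $F$ and $h$.*

PROPOSITION 4. *Under the assumptions of Theorem* 1, *every admissible $g$ with compact support satisfies*
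$$\int1\wedge[g(\omega)1_\Delta]_\sigma^2\,d\mu_\rho\le C\|\rho\|_{L^2}\,\mathcal C_1(g).$$

PROOF. Since $H>1/4$, we have $|\sigma|<\min(H,1/2)$. We can therefore fix $0<\gamma<\min(1,\alpha)$ and $p>2$ such that $|\sigma|<1/p<H\gamma$. Take $v\in C_c^\infty$ and write $v=G_\alpha*f$, so that $\|f\|_{L^2}=\|v\|_\alpha$.

*Step* 1: *the exceptional set.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The set $E=\{G_\alpha*\mathcal Mf>1/2\}$ is open, and
$$\mathrm{cap}(E)\le4\|\mathcal Mf\|_{L^2}^2\le C\|v\|_\alpha^2 .$$
Off $E$ we have $|v|\le\mathcal Mv\le G_\alpha*\mathcal Mf\le1/2$. Let $A$ be the event that $\omega$ avoids $E$ during $\Delta$. By Lemma 4,

$$(11)\qquad \mu_\rho(A^c)\le C\|\rho\|_{L^2}\|v\|_\alpha^2 .$$

*Step* 2: *oscillation of $v$ off $E$.* We adapt Hedberg's pointwise inequality (see [1]). Let $v=\sum_{j\ge0}v_j$ be a Littlewood–Paley decomposition. Each $v_j$ is a convolution at scale $2^{-j}$ of $v$, and also of $2^{-j\alpha}f$, with kernels that range over a bounded set of Schwartz functions. So for $|x'-x|\le2^{-j}$,
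$$|v_j(x')|+2^{-j}|\nabla v_j(x')|\le C\min\big(\mathcal Mv(x),\,2^{-j\alpha}\mathcal Mf(x)\big).$$
Now let $x,x'\notin E$ be arbitrary, and put $a=\max(\mathcal Mf(x),\mathcal Mf(x'))^{1/\alpha}$. The last bound gives
$$|v_j(x)-v_j(x')|\le C(2^j|x-x'|)^\gamma\min\big(1,(2^{-j}a)^\alpha\big).$$
Since $\gamma<\alpha$, we can sum over $j$. Using also $|v|\le1/2$ off $E$, we obtain

$$(12)\qquad |v(x)-v(x')|\le C\min(1,a|x-x'|)^\gamma .$$

*Step* 3: *regularity in time.* Put
$$\Lambda=\iint_{\Delta^2}|v(\omega_t)-v(\omega_u)|^p\,|t-u|^{-2}\,dt\,du .$$
By (12) and symmetry in $(t,u)$, on $A$ we have
$$\Lambda\le C\iint_{\Delta^2}\min\big(1,\mathcal Mf(\omega_u)^{1/\alpha}|B_t-B_u|\big)^{\gamma p}\,|t-u|^{-2}\,dt\,du .$$
Integrate in $y$ and substitute $x=\omega_u$. For a constant $a\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbf E\big[\rho\min(1,a|B_t-B_u|)^{\gamma p}\big]\le C\|\rho\|_{L^2}\min(1,a|t-u|^H)^{\gamma p}.$$
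Because $H\gamma p>1$, we have $\int_{\mathbb R}\min(1,a|r|^H)^{\gamma p}r^{-2}dr=Ca^{1/H}$. For $a=\mathcal Mf(x)^{1/\alpha}$ this equals $C\mathcal Mf(x)^2$. Hence

$$(13)\qquad \int_A\Lambda\,d\mu_\rho\le C\|\rho\|_{L^2}\|v\|_\alpha^2 .$$

*Step* 4: *conclusion.* On $A\cap\{\Lambda\le1\}$, Lemma 5 applies to $F(t)=1/(1-v(\omega_t))$. Put $g_1=(1-v)g$, so that $g(\omega)=Fg_1(\omega)$ on this event. Then
$$1\wedge[g(\omega)1_\Delta]_\sigma^2\le1_{A^c}+\Lambda1_A+C[g_1(\omega)1_\Delta]_\sigma^2 .$$
We integrate, using (11), (13) and Lemma 2 with $\sigma/H=1-\alpha$. The result is at most $C\|\rho\|_{L^2}(\|v\|_\alpha^2+\|g_1\|_{1-\alpha}^2)$. It remains to take the infimum over $v$. □

PROOF OF THEOREM 1. By Proposition 2, it suffices to show that $\sum e_n$ and $\sum c_n$ converge or diverge together. Proposition 3 gives one direction.

For the other, write $b_n=\sum_{m\ge0}g_{n,m}$, where $g_{n,m}=\chi_m(2^n\cdot)\,b_n$. Put $k=m-n$ and
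$$e_{n,m}=\mathbf E\big[1\wedge[g_{n,m}(B)1_{D_0}]_\sigma^2\big].$$
By (6), the triangle inequality and the Cauchy–Schwarz inequality,

$$(14)\qquad e_n\le C\sum_m2^{\delta|k|/2}e_{n,m}.$$

The field $g_{n,m}$ is supported in $\{|x|\le2^{k+1}\}$, and $\mathcal C(g_{n,m})=2^{\delta k}c_m$ by (9).

If $k\le0$, we use that $p_1$ is bounded. Lemma 1, Proposition 4 with $\rho=1$, and (10) give $e_{n,m}\le C2^{-\delta|k|}c_m$.

If $k>0$, the field vanishes for $|x|<2^{k-1}$. On any path $\omega$ that meets its support during $\Delta$,
$$2^{k-1}\le|y-m_1|+|m_1|+\sup_\Delta|B| .$$
On such paths, for every $N$,
$$p_1\le C_N2^{-Nk}\rho,\qquad \rho=\big(1+|m_1|+\sup_\Delta|B|\big)^N\in L^2(\mathbf P).$$
Proposition 4 and (10) give $e_{n,m}\le C_N2^{(C+\delta-N)k}c_m$. For $N$ large this is again at most $C2^{-\delta|k|}c_m$.

Inserting both bounds into (14) gives $e_n\le C\sum_m2^{-\delta|m-n|/2}c_m$. Thus $\sum e_n\le C\sum c_m$. □

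REMARK 2. The restriction $H>1/4$ enters only in Propositions 3 and 4. A smooth function of $B$ has time regularity just below $H$, and both proofs need this regularity to exceed $|H-1/2|$. We do not know whether (W) remains the right condition for $H\le1/4$.

4.2. *The case $Hd\le1$.* Here the noise is recurrent, and a second moment argument is enough.

THEOREM 2. *Assume that $Hd\le1$. Then $\theta_T$ is strongly consistent at every $\theta\in\Theta$ if and only if $b$ is not almost everywhere zero.*

PROOF. If $b=0$ a.e., then $e_n=0$. If $b$ is a.e. a nonzero constant, then $e_n\to1$ by (6). So we may assume that $b$ is not a.e. constant. By Proposition 2, it suffices to show that $P_0(I_\infty=\infty)>0$.

For $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, let $Y(\omega)=\int\psi(t)b(\omega_t)\,dt$. Some such $\psi$ satisfies $\mu(Y\ne0)>0$. Otherwise, testing against a countable dense family would make $t\mapsto b(\omega_t)$ a.e. constant on $(0,1)$, for $\mu$-a.e. $\omega$. That is impossible, because for $t\neq u$ the law of $(\omega_t,\omega_u)$ under $\mu$ is equivalent to Lebesgue measure.

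The $2\pi$-periodization of $|\hat\psi(\xi)|^2|\xi|^{-2\sigma}$ is bounded. Hence $[\sum a_k\psi(\cdot-k)]^2_{-\sigma}\le C\sum a_k^2$ for every finite sequence $(a_k)$. By (7) and duality,

$$(15)\qquad \sum_{k\ge1}|Y(B_{k+\cdot})|^2\le CI_\infty .$$

Choose $R,\eta>0$ so that $A=\{|\omega_0|\le R,\ |Y|\ge\eta\}$ has positive $\mu$-measure. For $L$ large and all $k$, the part of $A$ where $|m_k|>Lk^H$ has measure at most $\mu(A)/2$. Lemma 1 then gives $\mathbf P(B_{k+\cdot}\in A)\ge ck^{-Hd}$. For $k<l$, (3) gives
$$\mathbf P(|B_k|\le R,\ |B_l|\le R)\le Ck^{-Hd}(l-k)^{-Hd}.$$

Let $N_n=\#\{1\le k\le n:B_{k+\cdot}\in A\}$ and $s_n=\sum_{k\le n}k^{-Hd}$. Then $\mathbf EN_n\ge cs_n\to\infty$ and $\mathbf EN_n^2\le Cs_n^2$. By the Paley–Zygmund inequality, $N_n\to\infty$ with positive probability. On that event $I_\infty=\infty$, by (15). □

Condition (C) of [18] rules out $b=0$. Theorem 2 with $d=1$ therefore shows that the rest of that condition can be dropped.

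**5. Central forces and sparse fields.** In this section $Hd>1$ and $H>1/4$. Our first class includes central forces and vortices, with an arbitrary radial profile.

COROLLARY 1. *Suppose that $b(x)=\beta(|x|)\,e(x/|x|)$ for $|x|\ge1$, where $e:S^{d-1}\to\mathbb R^d$ is smooth and not identically zero. Let $\beta_n(r)=2^{n(1/H-1)}\chi(r)\beta(2^nr)$ for $r>0$, extended by zero. Then the MLE is strongly consistent at every $\theta\in\Theta$ if and only if*
$$\sum_{n\ge1}\|\beta_n\|^2_{\mathcal H^{1-1/(2H)}(\mathbb R)}=\infty .$$

PROOF. Let $a_n=\|\beta_n\|_{1-\alpha}$. For a fixed smooth $e'$ on the sphere and $h$ supported in $[1/4,4]$, polar coordinates give, for every $\tau$,
$$\|h(|x|)e'(x/|x|)\|_\tau\le C\|h\|_{\mathcal H^\tau(\mathbb R)}.$$
Taking $v=0$, we obtain $c_n\le Ca_n^2$.

Conversely, choose $\zeta\in C_c^\infty(1/4,4)$ with $\|\zeta\|_{\alpha-1}\le C$ and $\int\beta_n\zeta\ge a_n$. By (S3) and duality, $\|\beta_n\zeta\|_{-\alpha}\le Ca_n$. Use the test field $z=|x|^{1-d}\zeta(|x|)e(x/|x|)$ in Lemma 3. Together with (10), it gives $c_n\ge ca_n^2/(1+a_n^2)$. So $\sum c_n$ and $\sum a_n^2$ diverge together. □

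Take $\beta(r)=r^{-\gamma}\cos(r^q)$ with $\gamma,q\ge0$. For $q>0$, the function $\beta_n$ oscillates at frequency $2^{nq}$ in the variable $r^q$. In all cases, $a_n\asymp2^{n(1/H-1-\gamma+q(1-\alpha))}$ for large $n$. Strong consistency therefore holds exactly when

$$\gamma\le\frac1H-1+q\Big(1-\frac1{2H}\Big).$$

Oscillation helps if $H>1/2$, is irrelevant if $H=1/2$, and hurts if $H<1/2$. For instance, let $H=1/3$ and $d=4$, and let $b$ be smooth and equal to $\cos(|x|^5)\,x/|x|$ for $|x|\ge1$. This field does not decay at all, yet its coefficient cannot be estimated consistently.

The next class shows that the function $v$ in (2) is needed.

COROLLARY 2. *Let $\phi\ne0$ be a smooth field supported in the unit ball, and let*
$$b(x)=\sum_{n\ge1}A_n\,\phi\Big(\frac{x-x_n}{r_n}\Big),\qquad |x_n|=2^n,\quad 0<r_n\le2^{n-2}.$$
*Then the MLE is strongly consistent at every $\theta\in\Theta$ if and only if*
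$$\sum_n(2^{-n}r_n)^{d-1/H}\min\big(1,A_n^2r_n^{2/H-2}\big)=\infty .$$

PROOF. We have $\mathcal C(A\phi)\asymp1\wedge A^2$. For the upper bound, take $v=0$, or take $v=1$ on the support of $\phi$. For the lower bound, take $z=\phi$ in Lemma 3 and use (10). Since $\chi_nb$ is the $n$th summand of $b$, the result follows from (9). □

With $A_n=r_n=2^{n-2}n^{-a}$ and $a>0$, the field $b$ is smooth with bounded derivative, and $[\chi b_n]_{1-\alpha}\to\infty$. Nevertheless, the MLE is strongly consistent at every $\theta$ only for $a\le1/(d-1/H)$.

## APPENDIX

**A.1. Proof of Lemma 4.** We follow the classical first-passage argument for Markov processes (see, e.g., [5]). The additional difficulty is that the prediction $\Pi$ may be large at the hitting time. We show that, outside a set of controlled measure, it is moderate on enough scales.

*Step* 1: *the equilibrium measure.* We may assume that $\mathrm{cap}(E)<\infty$. It suffices to bound the measure of the paths that hit a compact set $F\subset E$. Let $F'\subset E$ be a compact neighborhood of $F$. By [1], Chapter 2, there is a positive measure on $F'$ whose mass and $G_{2\alpha}$-energy both equal $\mathrm{cap}(F')$, and whose $G_{2\alpha}$-potential is at least $1$ a.e. on $F'$. Mollifying it, we get a function $0\le\nu\in C_c^\infty$ with

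$$G_{2\alpha}*\nu\ge1\text{ on }F,\qquad \int\nu\le\mathrm{cap}(E),\qquad \int\nu\,(G_{2\alpha}*\nu)\le\mathrm{cap}(E).$$

For a dyadic cube $R$ of side $2^{-j}$, $j=j(R)\ge0$, let $a_R=2^{j\delta}\int_{3R}\nu$. Write $a_j(x)=a_R$ for the cube of generation $j$ that contains $x$. Recall that $G_{2\alpha}(x)\asymp|x|^{-\delta}$ on bounded sets, and that $G_{2\alpha}(x)\le Ce^{-|x|/2}$ for $|x|\ge1$. With $\Gamma=e^{-|\cdot|/2}*\nu$, it follows that

$$(16)\qquad \Gamma(x)+\sum_{j\ge0}a_j(x)\ge4\varepsilon\quad(x\in F),\qquad \sum_R2^{-j(R)\delta}a_R^2\le C\,\mathrm{cap}(E),$$

where $\varepsilon>0$ depends only on $H$ and $d$.

*Step* 2: *the prediction on many scales.* Define
$$\xi_j(t)=2^j\sup_{u\le\lambda^{-j}}|\Pi(t,u)|,\qquad \bar\xi_j=\sup_{0\le t\le\lambda^{-j}}\xi_j(t).$$
By scaling, $\mathbf E\bar\xi_j$ is a finite constant independent of $j$.

For $t,u\in[0,\lambda^{-j}]$, let $k_j$ be the kernel of the Wiener integral $2^j\Pi(t,u)$. Then $\|k_j\|_{L^2}\le1$. We have $|k_j(r)|\le C2^j(t-r)^\sigma$ if $\sigma\le0$, and $|k_j(r)|\le C2^j\lambda^{-j\sigma}$ if $\sigma>0$. Moreover, $|k_j(r)|\le C2^j\lambda^{-j}|r|^{\sigma-1}$ for $r<0$. Therefore
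$$\|k_j1_{|r|\le s}\|_{L^2}\le C(s\lambda^j)^{\min(H,1/2)}\quad(s\le\lambda^{-j}),$$
$$\|k_j1_{|r|>s}\|_{L^2}\le C(s\lambda^j)^{H-1}\quad(s\ge\lambda^{-j}).$$
Splitting at $s=\lambda^{-(i+j)/2}$ gives $|\int k_ik_j|\le Ce^{-c|i-j|}$, uniformly in the parameters of both kernels.

For a finite set $S$ of generations, $\sum_{j\in S}\bar\xi_j$ is thus the supremum of a centered Gaussian family with variances at most $C|S|$. Its mean is a constant times $|S|$. By the Borell–TIS inequality [2], there is a constant $L$ such that, for all $S$,

$$(17)\qquad \mathbf P\Big(\sum_{j\in S}\bar\xi_j\ge L|S|\Big)\le2^{-8|S|}.$$

*Step* 3: *visits to one cube.* Let $R$ have generation $j$, and let $S\subset\{0,\dots,j\}$, possibly empty. Let $A(R,S)$ be the event that, for some $t\in\Delta$, both $\omega_t\in R$ and $\sum_{i\in S}\xi_i(t)\ge L|S|$.

Cover $\Delta$ by $C\lambda^j$ intervals $J$ of length $\lambda^{-j}$. The set of $y$ for which $y+B$ visits $R$ during $J$ has volume at most $C2^{-jd}(1+2^j\mathrm{osc}_JB)^d$. The law of $2^j\mathrm{osc}_JB$ does not depend on $j$ or $J$, and it has all moments. The family $(\xi_i(t))_i$ is stationary in $t$. So Hölder's inequality with exponents $2,4,4$ and (17) give

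$$(18)\qquad \mu_\rho(A(R,S))\le C\|\rho\|_{L^2}\,2^{-j\delta}\,2^{-2|S|}.$$

*Step* 4: *removing the bad visits.* Fix $k_0\ge1$ with $\sum_{k>k_0}k2^{1-k}\le\varepsilon$. Say that $R$ has class $k$ if $2^{-k}<a_R\le2^{1-k}$. Let $S_R$ be the set of generations of the dyadic cubes that contain $R$ and have the same class, $R$ included. We discard the following events:

- $A(R,\emptyset)$, for the unit cubes on which $\sup\Gamma>\varepsilon$;
- $A(R,\emptyset)$, for the cubes with $a_R>2^{-k_0}$;
- $A(R,S_R)$, for the cubes of class $k>k_0$ with $|S_R|\ge k$.

The function $\Gamma$ varies by a bounded factor on each unit cube, so there are at most $C\int\nu$ cubes of the first kind. For the other two kinds, the right side of (18) is at most $C\|\rho\|_{L^2}2^{-j\delta}a_R^2$. By (16), the discarded set has $\mu_\rho$-measure at most $C\|\rho\|_{L^2}\mathrm{cap}(E)$.

Consider a path that was not discarded, with $x=\omega_t\in F$ for some $t\in\Delta$. Then $\sum_j a_j(x)\ge3\varepsilon$, and $a_j(x)\le2^{-k_0}$ for all $j$. Group the generations $j$ by the class of $a_j(x)$. Each group is finite, because $\nu$ is bounded and so $a_j(x)\to0$.

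The classes $k$ with fewer than $k$ members contribute at most $\varepsilon$ in total. In any other class, let $R$ be the smallest cube of that class containing $x$. Since $A(R,S_R)$ did not occur, at least half of the members satisfy $\xi_j(t)\le2L$. These carry at least a quarter of the weight of the class. Hence

$$(19)\qquad \sum_{j:\,\xi_j(t)\le2L}a_j(x)\ge\varepsilon/2 .$$

*Step* 5: *first passage.* Let $\varphi_u$ be the density of $N(0,\kappa u^{2H}\mathrm{Id})$, and put
$$N_t(y)=\int_0^1(\varphi_u*\nu)\big(y+B_t+\Pi(t,u)\big)\,du,\qquad U(y)=\int_0^{\lambda}\nu(y+B_u)\,du .$$
The process $N(y)$ is continuous and adapted. By (3), $N_t(y)\le\mathbf E[U(y)\mid\mathcal G_t]$ for $t\in\Delta$.

Suppose that $\xi_j(t)\le2L$ and $\lambda^{-j-1}\le u\le\lambda^{-j}$. Then $\varphi_u(x+\Pi(t,u)-\cdot)\ge c2^{jd}$ on $3R$, where $R$ is the cube of generation $j$ containing $x$. This range of $u$ therefore contributes at least $ca_j(x)$ to $N_t(y)$. So (19) implies $N_t(y)\ge\varepsilon'$, where $\varepsilon'>0$ depends only on $H$ and $d$.

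Let $\zeta_y$ be the first $t\in\Delta$ with $N_t(y)\ge\varepsilon'$, or $\infty$ if there is none. Put $\rho_t=\mathbf E[\rho\mid\mathcal G_t]$ and $\rho^*=\sup_\Delta\rho_t$. Optional stopping gives
$$\mathbf E[\rho1_{\zeta_y<\infty}]=\mathbf E[\rho_{\zeta_y}1_{\zeta_y<\infty}]\le\frac1{\varepsilon'}\,\mathbf E[\rho_{\zeta_y}1_{\zeta_y<\infty}U(y)]\le\frac1{\varepsilon'}\,\mathbf E[\rho^*U(y)].$$
We have $\int U(y)\,dy=\lambda\int\nu\le\lambda\,\mathrm{cap}(E)$, and $\mathbf E\rho^*\le2\|\rho\|_{L^2}$ by Doob's inequality. Integrating in $y$ and adding the measure of the discarded set completes the proof. □

**A.2. Proof of Lemma 5.** This is a standard type of multiplier estimate (compare [17]), and we give a direct argument. The case $\tau=0$ is trivial. Negative $\tau$ follows from positive $\tau$ by duality and (S1). So let $0<\tau<1/p$, and put
$$\Lambda(u)=\int_\Delta|F(t)-F(u)|^p|t-u|^{-2}dt .$$

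Fix $r>0$. Use Hölder's inequality on $|t-u|\le r$, and the bound $|F|\le2$ elsewhere. This gives
$$\int_\Delta\frac{|F(t)-F(u)|^2}{|t-u|^{1+2\tau}}\,dt\le C\Lambda(u)^{2/p}r^{2/p-2\tau}+Cr^{-2\tau}.$$
With $r=1/\Lambda(u)$, the right side is $C\Lambda(u)^{2\tau}$. Consequently, by Hölder's inequality and (S1),
$$\iint_{\Delta^2}|h(u)|^2\frac{|F(t)-F(u)|^2}{|t-u|^{1+2\tau}}\,dt\,du\le C\|h\|_{L^{2/(1-2\tau)}(\Delta)}^2\Big(\int_\Delta\Lambda\Big)^{2\tau}\le C[h1_\Delta]_\tau^2 .$$
Finally, $|F(t)h(t)-F(u)h(u)|\le2|h(t)-h(u)|+|h(u)|\,|F(t)-F(u)|$, and the lemma follows from (S1). □
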